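# Sharp tolerances for the inertial safeguard of the Halpern-type Tseng's method with Bregman distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their Halpern-type Tseng's method, Ogwo, Zinsou, Abass and Oyewole restrict the inertial parameter through the Bregman length of the preceding step and a gauge of uniform convexity $\delta_r$. As in their proof, we take $\delta_r$ to be the gauge of the conjugate kernel. Their tolerance is $\epsilon_k=o(\alpha_k)$, where $\alpha_k$ is the anchoring weight. Under their standing assumptions, we prove strong convergence when $\epsilon_k\le\delta_r(o(\sqrt{\alpha_k}))$. Convex minimization problems in $\mathbb R^3$ show that this threshold is sharp for regularly decreasing $\alpha_k$. For gauges of power type $q>2$ the threshold is $\epsilon_k=o(\alpha_k^{q/2})$, so the original tolerance is insufficient. In fact, no positive tolerance sequence works for all kernels. We also prove that the original tolerance is valid for all bounded runs in all finite powers of the space if and only if the Bregman distance is quasi-symmetric on bounded sets.

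## 1 Introduction

Let $\mathcal X$ be a real reflexive Banach space with dual $\mathcal X^*$. We are concerned with the problem of finding

$$x\in\Gamma=\bigcap_{i=1}^m F(T_i)\cap\bigcap_{i=1}^m (N_i+M_i)^{-1}0, \tag{1}$$

where $N_i$ is monotone and Lipschitz continuous, $M_i$ is maximal monotone, and $F(T_i)$ is the fixed point set of a relatively nonexpansive mapping $T_i$.

Methods for (1) usually combine two devices. The first is the anchored iteration of Halpern [6],

$$x_{k+1}=\alpha_kx_0+(1-\alpha_k)Tx_k,$$

which is designed to converge in norm to the solution nearest to $x_0$. The second is the splitting step of Tseng [16],

$$y_k=(I+\lambda_kM)^{-1}(x_k-\lambda_kNx_k),\qquad x_{k+1}=y_k-\lambda_k(Ny_k-Nx_k).$$

Shehu [13] carried this step over to 2-uniformly convex, uniformly smooth spaces. Sunthrayuth et al. [15] treated inclusions with a fixed point constraint in reflexive spaces, using the Bregman distance $P_g$ of a kernel $g$.

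In the Bregman setting, the inertial extrapolation of Polyak [10] takes the form

$$\nabla g(w_k)=\nabla g(x_k)+\tau_kd_k,\qquad d_k=\nabla g(x_k)-\nabla g(x_{k-1}), \tag{2}$$

and $\tau_k$ is restricted by a safeguard. For weak convergence in Hilbert spaces, Alvarez and Attouch [1] and Maingé [8] used $\sum\tau_k\|d_k\|^2<\infty$. For anchored methods the customary condition is $\tau_k\|d_k\|=o(\alpha_k)$ (see, for instance, [11, 14]). Hybrid projection schemes admit arbitrary bounded $\tau_k$, at the price of an additional projection [17].

Recently, Ogwo et al. [9] proposed a method for (1) with the less restrictive safeguard

$$\tau_k\le\bar\tau_k=\min\left\{\tau,\ \frac{\epsilon_k}{\delta_r(\|d_k\|)},\ \frac{\epsilon_k}{P_g(x_k,x_{k-1})}\right\}, \tag{3}$$

where $\tau\in(0,1)$ and $\delta_r$ is the gauge of uniform convexity of $g^*$ (see Remark 3.3). Their Theorem 4.7 asserts strong convergence to the Bregman projection $\Pi_\Gamma(x_0)$ whenever

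$$\epsilon_k=o(\alpha_k). \tag{4}$$

The distance $P_g(x_k,x_{k-1})$ measures the curvature of $g^*$ behind the current point, and $\delta_r$ is a lower bound for curvature. The cost of (2), however, depends on the curvature ahead. We therefore ask how large $\epsilon_k$ may be in (3). Under the standing assumptions of [9], we obtain the following answers.

1. The method converges strongly to $\Pi_\Gamma(x_0)$ if, for every $c>0$, we have $\epsilon_k\le\delta_r(c\sqrt{\alpha_k})$ for large $k$. The same proof weakens the customary safeguard to $\tau_k\|d_k\|=o(\sqrt{\alpha_k})$ (Corollary 4.3).

2. For an explicit family of kernels on $\mathbb R^3$, the method can converge to the wrong solution as soon as $\epsilon_k\ge\delta_r(c\sqrt{\alpha_k})$ for one $c>0$. Here we assume $\alpha_k/4\le\alpha_{k+1}\le\alpha_k$. Moreover, every positive sequence $\{\epsilon_k\}$, however small, fails for some kernel of the family (Theorem 5.2 and Corollary 5.3). In these examples $T_i=I$, $N_i=0$ and $\tau_k\equiv\tau$.

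3. Condition (4) suffices for all bounded runs in all finite powers of $(\mathcal X,g)$ exactly when $P_g(x,y)$ and $P_g(y,x)$ are comparable on bounded sets (Theorem 5.5). Even in the Euclidean plane, (4) cannot be relaxed to $\epsilon_k=c\alpha_k$ (Example 6.3).

The comparability in item 3 was studied by Kindermann [7]. It is related to the symmetry coefficient of Bauschke et al. [3] and to the engulfing property in Monge–Ampère theory [5]. A different limitation of Bregman inertia, concerning accelerated rates in relatively smooth minimization, was found by Dragomir et al. [4].

Section 2 collects the tools and Sect. 3 states the method. Section 4 proves convergence, and Sect. 5 contains the lower bounds, which are our main results. Section 6 gives an application to $L_p$ and two examples, and Sect. 7 concludes.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

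**Definition 2.1** A *kernel* is an $\eta$-strongly convex, Fréchet differentiable function $g:\mathcal X\to\mathbb R$, with $\eta>0$, whose gradient is uniformly continuous on bounded sets. It has *property (W)* if $\nabla g$ is weakly sequentially continuous.

The kernels with property (W) are the functions admitted by condition (A1) of [9]. Put $h=g^*$ and

$$P_g(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle\ge\tfrac\eta2\|x-y\|^2 .$$

The Bregman distance $D$ of $h$ satisfies $D(\nabla g(y),\nabla g(x))=P_g(x,y)$. The three-point identity is

$$P_g(p,v)=P_g(p,u)+P_g(u,v)+\langle p-u,\nabla g(u)-\nabla g(v)\rangle. \tag{5}$$

If $\nabla g(u)=\sum_i\beta_i\nabla g(v_i)$ and $\sum_i\beta_i=1$, then (5) gives

$$P_g(p,u)=\sum_i\beta_i\big[P_g(p,v_i)-P_g(u,v_i)\big]. \tag{6}$$

For $r>0$, the gauge of uniform convexity of $h$ is

$$\delta_r(t)=\inf\frac{\lambda h(\xi)+(1-\lambda)h(\zeta)-h(\lambda\xi+(1-\lambda)\zeta)}{\lambda(1-\lambda)},$$

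where the infimum is over $\|\xi\|,\|\zeta\|\le r$, $\|\xi-\zeta\|=t$ and $\lambda\in(0,1)$.

**Lemma 2.2** [18, Sects. 3.5–3.6] *Let $g$ be a kernel.*

(i) *The mapping $\nabla g$ is bounded on bounded sets and is a bijection onto $\mathcal X^*$. Its inverse $\nabla h$ is Lipschitz continuous, and $h$ is coercive.*

(ii) *For $t>0$ and $0<c\le1$, we have $\delta_r(t)>0$ and $\delta_r(ct)\le c^2\delta_r(t)$.*

(iii) *If $\|\xi\|,\|\zeta\|\le r$, then $\delta_r(\|\xi-\zeta\|)\le D(\xi,\zeta)$.*

**Definition 2.3** A mapping $T:\mathcal X\to\mathcal X$ is *relatively nonexpansive* if

(i) $F(T)\ne\emptyset$ and $P_g(p,Tx)\le P_g(p,x)$ for all $p\in F(T)$ and $x\in\mathcal X$;

(ii) $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$ imply $x\in F(T)$.

The set $F(T)$ is then closed and convex, and the operators $N_i+M_i$ in (1) are maximal monotone (see [9, Lemmas 2.13 and 2.15]). Thus $\Gamma$ is closed and convex. If it is nonempty, $\Pi_\Gamma(x)$ denotes the minimizer of $P_g(\cdot,x)$ over $\Gamma$. It satisfies $P_g(p,\Pi_\Gamma(x))\le P_g(p,x)$ for $p\in\Gamma$.

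**Definition 2.4** The distance $P_g$ is *quasi-symmetric* on $B\subset\mathcal X$ if there is a constant $K$ with $P_g(x,y)\le KP_g(y,x)$ for all $x,y\in B$.

**Lemma 2.5** *Let $w_k$ be given by (2), with $0\le\tau_k\le1$. Suppose that $P_g$ is quasi-symmetric with constant $K$ on $\{\nabla h(\nabla g(x_{k-1})+ud_k):0\le u\le2\}$. Then*

$$P_g(x_k,w_k)\le K2^{K+1}\tau_kP_g(x_k,x_{k-1}).$$

*Proof* Put $\xi=\nabla g(x_{k-1})$ and $\chi(u)=D(\xi+ud_k,\xi)$. This function is convex, nonnegative and nondecreasing on $[0,2]$, and

$$u\chi'(u)=D(\xi+ud_k,\xi)+D(\xi,\xi+ud_k)\le(1+K)\chi(u).$$

Hence $\chi(2)\le2^{K+1}\chi(1)\le K2^{K+1}P_g(x_k,x_{k-1})$. By convexity,

$$P_g(x_k,w_k)=\chi(1+\tau_k)-\chi(1)-\tau_k\chi'(1)\le\tau_k\chi(2).\qquad\square$$

## 3 The method

**Assumption 3.1**

(A1) The function $g$ is a kernel.

(A2) Each $N_i:\mathcal X\to\mathcal X^*$ is monotone and $L_i$-Lipschitz continuous.

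(A3) Each $M_i:\mathcal X\to2^{\mathcal X^*}$ is maximal monotone.

(A4) Each $T_i:\mathcal X\to\mathcal X$ is relatively nonexpansive.

(A5) The set $\Gamma$ is nonempty.

(B1) $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$.

(B2) $\beta_{k,i}\in(0,1)$, $\sum_{i=0}^m\beta_{k,i}=1$ and $\liminf_k\beta_{k,0}\beta_{k,i}>0$ for $1\le i\le m$.

**Algorithm 3.2** (Ogwo et al. [9])

*Initialization:* Fix $x_0,x_1\in\mathcal X$, numbers $\lambda_1,r>0$ and $\tau,\mu\in(0,1)$, and tolerances $\epsilon_k\in(0,1)$.

*Step 0:* Choose $\tau_k\in[0,\bar\tau_k]$, with $\bar\tau_k$ as in (3). If $x_k=x_{k-1}$, take $\bar\tau_k=\tau$.

*Step 1:* Define $w_k$ by (2).

*Step 2:* For $1\le i\le m$, put

$$y_{k,i}=(\nabla g+\lambda_kM_i)^{-1}(\nabla g(w_k)-\lambda_kN_iw_k),$$

$$\nabla g(z_{k,i})=\nabla g(y_{k,i})-\lambda_k(N_iy_{k,i}-N_iw_k).$$

Let $\lambda_{k+1}$ be the minimum of $\lambda_k$ and those quotients

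$$\frac{\mu\,[P_g(z_{k,i},y_{k,i})+P_g(y_{k,i},w_k)]}{\langle z_{k,i}-y_{k,i},\,N_iw_k-N_iy_{k,i}\rangle}$$

whose denominators are nonzero.

*Step 3:* Put $\nabla g(u_k)=\beta_{k,0}\nabla g(w_k)+\sum_{i=1}^m\beta_{k,i}\nabla g(T_iz_{k,i})$.

*Step 4:* Put $\nabla g(x_{k+1})=\alpha_k\nabla g(x_0)+(1-\alpha_k)\nabla g(u_k)$.

**Remark 3.3** (i) In [9] the gauge is defined for a generic function. It is evaluated at dual norms, is used in convexity inequalities for $g^*$ in [9, (31)–(32)], and is written $\delta_r^*$ in [9, (53)]. We therefore take it to be the gauge of $g^*$. The gauge of $g$ itself is at least $\eta t^2/2$ and would give a different safeguard. For that variant, (4) implies $\tau_k\|d_k\|^2=o(\alpha_k)$, and convergence follows from Corollary 4.3(a) below.

(ii) We omit the stopping test $w_k=y_{k,i}$ of [9]. It does not involve $T_i$, so it cannot certify that $w_k\in\Gamma$.

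## 4 Convergence analysis

In this section Assumption 3.1 holds, and $\{x_k\}$ is generated by Steps 1–4 with arbitrary $\tau_k\in[0,\tau]$. Property (W) is not needed. Put $\bar x=\Pi_\Gamma(x_0)$ and

$$\Delta_k=P_g(\bar x,w_k)-P_g(\bar x,u_k)+P_g(x_{k+1},u_k).$$

**Lemma 4.1** *There is $c_0>0$ such that, for all large $k$ and all $i$,*

$$\Delta_k\ge c_0\big(\|x_{k+1}-w_k\|^2+\|y_{k,i}-w_k\|^2+\|z_{k,i}-w_k\|^2+\|T_iz_{k,i}-w_k\|^2\big). \tag{7}$$

*If $\Delta_k\to0$ and $x_{k+1}\rightharpoonup p$ along a subsequence, then $p\in\Gamma$.*

*Proof* We first recall the estimates of [9, Lemmas 4.1 and 4.3], omitting indices. The denominator in Step 2 equals $[P_g(y,z)+P_g(z,y)]/\lambda_k$, so it is nonnegative. It is at most $L_i\|z-y\|\|y-w\|$. Hence each quotient is at least $\mu\eta/L_i$, and $\lambda_k$ decreases to a positive limit.

Step 2 also gives

$$\lambda_k^{-1}(\nabla g(w)-\nabla g(z))\in(N_i+M_i)y. \tag{8}$$

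By monotonicity, $\langle y-\bar x,\nabla g(w)-\nabla g(z)\rangle\ge0$. Using (5) and the definition of $\lambda_{k+1}$, we obtain

$$\begin{aligned}P_g(\bar x,z)&\le P_g(\bar x,w)-P_g(y,w)+P_g(y,z)\\&\le P_g(\bar x,w)-\Big(1-\frac{\mu\lambda_k}{\lambda_{k+1}}\Big)\big[P_g(z,y)+P_g(y,w)\big].\end{aligned}$$

Together with (6) and (A4), this yields, for large $k$,

$$\begin{aligned}\Delta_k\ge{}& P_g(x_{k+1},u_k)+\beta_{k,0}P_g(u_k,w_k)\\&+\sum_{i=1}^m\beta_{k,i}\Big(P_g(u_k,T_iz_{k,i})+\frac{1-\mu}2\big[P_g(z_{k,i},y_{k,i})+P_g(y_{k,i},w_k)\big]\Big).\end{aligned}$$

Now (7) follows from (B2), strong convexity and the triangle inequality.

Along the given subsequence, (7) shows that $y_{k,i}\rightharpoonup p$, $z_{k,i}\rightharpoonup p$ and $z_{k,i}-T_iz_{k,i}\to0$. Thus $p\in F(T_i)$. The left side of (8) tends to zero in norm, because $\nabla g$ is uniformly continuous on bounded sets. Maximal monotonicity gives $0\in(N_i+M_i)p$. $\square$

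The next proof uses positive parts of increments as in [1] and a subsequence argument in the spirit of [12].

**Theorem 4.2** *Suppose that*

$$P_g(x_k,w_k)=o(\alpha_k),\qquad \tau_kP_g(x_k,x_{k-1})=o\big(\alpha_k+\|x_k-x_{k-1}\|^2\big). \tag{9}$$

*Then $x_k\to\Pi_\Gamma(x_0)$.*

*Proof* Set

$$a_k=P_g(\bar x,x_k),\qquad s_k=a_0-P_g(x_{k+1},x_0)\le a_0,$$

$$E_k=P_g(x_k,w_k)+\tau_kP_g(x_k,x_{k-1}),\qquad F_k=\alpha_k+\Delta_k.$$

Applying (5) with $u=x_k$, once for $v=w_k$ and once for $v=x_{k-1}$, gives

$$P_g(\bar x,w_k)=a_k+\tau_k(a_k-a_{k-1})+E_k. \tag{10}$$

By (6), $a_{k+1}=\alpha_ks_k+(1-\alpha_k)(P_g(\bar x,w_k)-\Delta_k)$. Therefore

$$a_{k+1}-a_k=\tau_k(a_k-a_{k-1})+E_k-Q_k,\qquad Q_k=\Delta_k+\frac{\alpha_k}{1-\alpha_k}(a_{k+1}-s_k). \tag{11}$$

By (7) and the first part of (9), $\|x_k-x_{k-1}\|^2=O(F_{k-1})$. Hence

$$E_k=o(\alpha_k+F_{k-1}). \tag{12}$$

Call $L>0$ *good* if there is $\delta\in(0,L/2]$ such that, for all large $k$, $\Delta_k\le\delta$ implies $s_k\le L/4$. We claim that every good $L$ satisfies

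$$\limsup_k a_k\le \frac{2L}{1-\tau}. \tag{13}$$

Put $c=\min\{1/2,L/4\}$, $b_k=(a_k-a_{k-1})_+$ and

$$V_k=a_k+\frac\tau{1-\tau}b_k+\frac c2F_{k-1}.$$

Let $k$ be large, and suppose first that $a_{k+1}+\Delta_k>L$. If $\Delta_k>\delta$, then

$$Q_k\ge\Delta_k-\frac{\alpha_ka_0}{1-\alpha_k}\ge \frac{F_k}2.$$

If $\Delta_k\le\delta$, then $a_{k+1}-s_k\ge L/4$. In both cases $Q_k\ge cF_k$. By (11),

$$a_{k+1}\le a_k+\tau b_k+E_k-cF_k,\qquad b_{k+1}\le\tau b_k+E_k.$$

With (12), these inequalities give

$$V_{k+1}\le V_k+\frac{E_k}{1-\tau}-\frac c2(F_{k-1}+F_k)\le V_k-\frac c4\alpha_k.$$

If instead $a_{k+1}+\Delta_k\le L$, then $b_{k+1}\le a_{k+1}$ gives $V_{k+1}\le L/(1-\tau)+\alpha_k$. Thus, for all large $k$,

$$0\le V_{k+1}\le\max\Big\{V_k-\frac c4\alpha_k,\ \frac{2L}{1-\tau}\Big\}.$$

Since $\sum\alpha_k=\infty$, this proves (13).

The number $L=4a_0+1$ is good, so $\{x_k\}$ is bounded. Suppose that some $L>0$ is not good. Then along a subsequence we have $\Delta_k\to0$, $s_k>L/4$ and $x_{k+1}\rightharpoonup p$. By Lemma 4.1, $p\in\Gamma$. Weak lower semicontinuity of $P_g(\cdot,x_0)$ gives, along this subsequence,

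$$\limsup s_k\le P_g(\bar x,x_0)-P_g(p,x_0)\le0,$$

a contradiction. So every $L>0$ is good, and $a_k\to0$. $\square$

**Corollary 4.3** *Each of the following conditions implies $x_k\to\Pi_\Gamma(x_0)$.*

(a) *$\tau_k\|d_k\|=o(\sqrt{\alpha_k})$.*

(b) *The safeguard (3) holds and*

$$\text{for every }c>0,\quad\epsilon_k\le\delta_r(c\sqrt{\alpha_k})\ \text{ for all large }k. \tag{14}$$

(c) *Conditions (3) and (4) hold, and $P_g$ is quasi-symmetric on $\mathcal X$.*

(d) *Conditions (3) and (4) hold, $\{x_k\}$ is bounded, and $P_g$ is quasi-symmetric on every bounded set.*

*Proof* (a) Since $\nabla h$ is Lipschitz continuous, $P_g(x_k,w_k)=O(\tau_k^2\|d_k\|^2)=o(\alpha_k)$. Also,

$$\tau_kP_g(x_k,x_{k-1})\le\tau_k\|d_k\|\,\|x_k-x_{k-1}\|=o(\sqrt{\alpha_k})\|x_k-x_{k-1}\|.$$

Hence (9) holds.

(b) If $\tau_kd_k\ne0$, then Lemma 2.2(ii) and (3) give $\delta_r(\tau_k\|d_k\|)\le\tau_k\epsilon_k<\epsilon_k$. Since $\delta_r$ is nondecreasing, (14) implies (a).

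(c), (d) Here $\tau_kP_g(x_k,x_{k-1})=o(\alpha_k)$, and (9) follows from Lemma 2.5. $\square$

## 5 Lower bounds

### 5.1 Sharpness of the tolerance

A *profile* is a convex, 1-Lipschitz function $\theta:[0,\infty)\to[0,\infty)$ such that $\theta(t)>0$ for $t>0$ and $\theta(t)=o(t)$ as $t\to0$. Given a profile, put

$$\psi(t)=\int_0^t\theta,\qquad \varphi(t)=\begin{cases}t^2/2,&t\ge0,\\ \psi(-t),&t\le0.\end{cases}$$

On Euclidean $\mathbb R^3$, define

$$h(\sigma,\zeta_1,\zeta_2)=\psi(|\sigma|)+\varphi(\zeta_1)+\varphi(\zeta_2),\qquad g_\theta=h^*.$$

Near zero, $\varphi$ is flat on the left and curved on the right. We shall keep the iterates on the flat side, while every second extrapolated point lies on the curved side.

**Lemma 5.1** *The function $g_\theta$ is a kernel with property (W), and*

$$\psi(t/4)\le\delta_r(t)\le\psi(t),\qquad 0\le t\le2r.$$

*Proof* The gradient $\nabla h$ is a 1-Lipschitz homeomorphism of $\mathbb R^3$. Hence $g_\theta$ is finite, continuously differentiable and 1-strongly convex, which proves the first assertion.

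The points $\pm(t/2,0,0)$ with $\lambda=1/2$ give $\delta_r(t)\le4\psi(t/2)\le\psi(t)$, by convexity of $\theta$.

Each of the three summands $f$ of $h$ satisfies $f''\ge\theta'(|\cdot|)$ almost everywhere. Since $\theta'$ is nondecreasing, $f'(a+u)-f'(a-u)\ge2\theta(u)$ for all $a\in\mathbb R$ and $u\ge0$. Integrating,

$$f(a+u)+f(a-u)-2f(a)\ge2\psi(u).$$

Two points at distance $t$ differ by at least $t/2$ in some coordinate. So the numerator in the definition of $\delta_r(t)$ is at least $\psi(t/4)$ when $\lambda=1/2$. It is concave in $\lambda$ and vanishes at $0$ and $1$. It is therefore at least $2\lambda(1-\lambda)\psi(t/4)$ for every $\lambda$. $\square$

**Theorem 5.2** *Let $g=g_\theta$, $\tau\in(0,1)$ and $r>0$, and let $\{\alpha_k\}$ satisfy (B1). Let $\{\rho_k\}$ be a positive null sequence with*

$$\rho_k/2\le\rho_{k+1}\le\rho_k,\qquad \alpha_k=O(\rho_k^2).$$

*There are proper, lower semicontinuous convex functions $f_1,f_2,f_3$ on $\mathbb R^3$, weights $\beta_{k,i}$ bounded away from zero, and points $x_0,x_1$ with the following property. For $M_i=\partial f_i$, $N_i=0$, $T_i=I$, $\lambda_1=1$ and $\tau_k\equiv\tau$, Steps 1–4 generate a sequence such that*

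$$x_k\to0\in\Gamma,\qquad \Pi_\Gamma(x_0)=x_0\ne0,$$

*and, for all $k\ge1$,*

$$\|d_k\|\le\rho_k,\qquad\|x_k-x_{k-1}\|\le\theta(\rho_k),\qquad\max\{\delta_r(\|d_k\|),P_g(x_k,x_{k-1})\}\le\psi(\rho_k). \tag{15}$$

*In particular, if $\epsilon_k\ge\psi(\rho_k)$ for all $k$, this is a run of Algorithm 3.2 with $\tau_k=\bar\tau_k=\tau$.*

*Proof* **The problem.** Put

$$\bar\alpha=\max_k\alpha_k,\qquad c=\frac\tau{800},\qquad\kappa=\frac{24}{c\tau(1-\bar\alpha)}.$$

Write primal points as $(s,v_1,v_2)$. Let $f_1$ and $f_2$ be the indicator functions of the half-spaces $\{v_1+\kappa v_2\le0\}$ and $\{\kappa v_1+v_2\le0\}$. Let

$$f_3(s,v_1,v_2)=\frac{v_1^2+v_2^2}{2(2-s)}\quad\text{if }0\le s\le1\text{ and }v_1,v_2\ge0,$$

and $f_3=+\infty$ elsewhere. This quadratic-over-linear function is convex and lower semicontinuous. We have $\Gamma=[0,1]\times\{(0,0)\}$, $\lambda_k=1$ and $z_{k,i}=y_{k,i}$.

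Choose $0<\gamma_1\le\min\{1,r/3,\rho_1/16\}$ so small that

$$\kappa\theta(\kappa e)<e/2\qquad\text{for }0<e\le\gamma_1. \tag{16}$$

Put $\gamma_k=\gamma_1\rho_k/\rho_1$, $\gamma_0=\gamma_1$ and $\ell_k=\tau^2\gamma_k^2/7200$. Then $\ell_k\le\ell_{k-1}\le4\ell_k$. Since $\alpha_k=O(\rho_k^2)$, there is $\sigma_0\in(0,\ell_0]$ with $\alpha_k\sigma_0\le\ell_{k+1}$ for all $k\ge1$. Define $x_0$ and $x_1$ by

$$\nabla g(x_0)=(\sigma_0,0,0),\qquad\nabla g(x_1)=(0,-\gamma_1,-\gamma_1).$$

Thus $x_0=(\theta(\sigma_0),0,0)\in\Gamma\setminus\{0\}$. The weights will be

$$\beta_{k,0}=c-2b_k,\qquad\beta_{k,1}=\beta_{k,2}=b_k,\qquad\beta_{k,3}=1-c,$$

where $b_k$ is chosen below and satisfies

$$\frac2{3(1+\kappa)}\le b_k\le\frac c4. \tag{17}$$

**The resolvents.** Let $R_i=\nabla g\circ(\nabla g+\partial f_i)^{-1}$ and $\omega=(\sigma,e,e)$. If $e\le0$ and $\sigma\le1$, the optimality conditions give

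$$R_1\omega=R_2\omega=\omega,\qquad R_3\omega=(\sigma_+,0,0). \tag{18}$$

If $0<e\le\gamma_1$ and $\sigma\le e^2/9$, then for some $t\in(e/2,e)$,

$$R_1\omega=(\sigma,e-t,e-\kappa t),\quad R_2\omega=(\sigma,e-\kappa t,e-t),\quad R_3\omega=\Big(0,\frac{2e}3,\frac{2e}3\Big). \tag{19}$$

Indeed, the multiplier $t$ solves $\varphi'(e-t)+\kappa\varphi'(e-\kappa t)=0$. The left side is positive at $t=e/2$ by (16), and negative at $t=e$. For $R_3$, note that $\nabla g$ fixes $(0,2e/3,2e/3)$. The smooth part of $f_3$ has gradient $(e^2/9,e/3,e/3)$ at this point, and the remainder $(\sigma-e^2/9,0,0)$ is normal to $\operatorname{dom}f_3$ there.

**The orbit.** We show by induction that $\nabla g(x_k)=(\sigma_k,-\nu_k,-\nu_k)$, where

$$\begin{array}{lll}\nu_k=\gamma_k,&-\ell_k\le\sigma_k\le2\ell_k&(k\text{ odd}),\\[2pt] 0\le\nu_k\le4c\gamma_k,\quad&-\ell_k\le\sigma_k\le33\ell_k\quad&(k\text{ even}).\end{array} \tag{20}$$

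This holds for $k=0,1$. Assume it up to $k\ge1$. Then $\nabla g(w_k)=(\hat\sigma,e,e)$, with

$$\hat\sigma=(1+\tau)\sigma_k-\tau\sigma_{k-1},\qquad e=\tau\nu_{k-1}-(1+\tau)\nu_k.$$

For either parity of $k$,

$$|\hat\sigma|\le200\ell_k\le1,\qquad c|\hat\sigma|\le\ell_{k+1}. \tag{21}$$

Let $k$ be odd, and take $b_k=c/4$. Since $\nu_{k-1}\le8c\gamma_k\le\gamma_k$, we have $-2\gamma_k\le e<0$. Also $\hat\sigma\le4\ell_k+\ell_{k-1}\le32\ell_{k+1}$. By (18) and (21),

$$\nu_{k+1}=(1-\alpha_k)c|e|\le4c\gamma_{k+1},$$

$$\sigma_{k+1}=\alpha_k\sigma_0+(1-\alpha_k)\big(c\hat\sigma+(1-c)\hat\sigma_+\big)\in[-\ell_{k+1},33\ell_{k+1}].$$

Let $k$ be even. Then $\tau\gamma_{k-1}/2\le(\tau-8c)\gamma_{k-1}\le e\le\gamma_{k-1}$, and

$$\hat\sigma\le200\ell_k=\tau^2\gamma_k^2/36\le e^2/9.$$

So (19) applies and gives

$$\sigma_{k+1}=\alpha_k\sigma_0+(1-\alpha_k)c\hat\sigma\in[-\ell_{k+1},2\ell_{k+1}],$$

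$$\nu_{k+1}=(1-\alpha_k)\Big(b_k(1+\kappa)t-\frac{2+c}3e\Big).$$

We obtain $\nu_{k+1}=\gamma_{k+1}$ by taking

$$b_k=\frac1{(1+\kappa)t}\Big(\frac{2+c}3e+\frac{\gamma_{k+1}}{1-\alpha_k}\Big).$$

Since $\gamma_{k+1}\le2e/\tau$, the bracket lies between $2e/3$ and $3e/(\tau(1-\bar\alpha))$. As $e/2<t<e$, the choice of $\kappa$ gives (17). This proves (20).

**The estimates.** Each coordinate of $\nabla g(x_k)$ has modulus at most $\gamma_k$, and the last two are nonpositive. Hence $\|\nabla g(x_k)\|\le2\gamma_k$ and $\|x_k\|\le2\theta(\gamma_k)$. In particular, $x_k\to0$. Moreover,

$$\|d_k\|\le6\gamma_k\le2r,\qquad\|x_k-x_{k-1}\|\le4\theta(2\gamma_k)\le\theta(8\gamma_k),$$

$$P_g(x_k,x_{k-1})\le\|d_k\|\,\|x_k-x_{k-1}\|\le8\gamma_k\theta(8\gamma_k)\le\psi(16\gamma_k).$$

Since $16\gamma_k\le\rho_k$, these bounds and Lemma 5.1 give (15). $\square$

**Corollary 5.3** *Let $\tau\in(0,1)$, $r>0$ and $\{\epsilon_k\}\subset(0,1)$, and let $\{\alpha_k\}$ satisfy (B1). In each of the following cases there is a run of Algorithm 3.2 in $\mathbb R^3$, satisfying Assumption 3.1 and (W), that has $\tau_k=\bar\tau_k=\tau$ and converges to a point other than $\Pi_\Gamma(x_0)$.*

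(a) *The kernel is any prescribed $g_\theta$, the weights satisfy $\alpha_k/4\le\alpha_{k+1}\le\alpha_k$, and $\epsilon_k\ge\delta_r(c\sqrt{\alpha_k})$ for some $c>0$ and all large $k$.*

(b) *The sequences $\{\alpha_k\}$ and $\{\epsilon_k\}$ are subject to no further condition, and $\theta$ is chosen depending on them. In this case the run also satisfies $\|x_k-x_{k-1}\|\le\epsilon_k$.*

*Proof* (a) Take $\rho_k=c'\sqrt{\alpha_k}$ with $0<c'\le c/4$. Lemma 5.1 gives $\psi(\rho_k)\le\epsilon_k$ for large $k$. After decreasing $c'$, this holds for all $k$.

(b) The sequence $\rho_k=\sup_{j\ge1}2^{-(k-j)_+}\sqrt{\alpha_j}$ satisfies the hypotheses of Theorem 5.2, and $\rho_k\le1$. For $t>0$, let $\vartheta(t)$ be the minimum of $1$, $t$, and the finitely many $\epsilon_k$ with $\rho_k\ge t$. This function is positive and nondecreasing. Hence $\theta(t)=\int_0^t\vartheta$ is a profile, and $\psi(\rho_k)\le\theta(\rho_k)\le\epsilon_k$. $\square$

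**Remark 5.4** Part (a) shows that (14) is sharp. By the first bound in (15), so is Corollary 4.3(a). Part (b) also defeats safeguards that bound $\tau_k\|x_k-x_{k-1}\|$ by a tolerance independent of the kernel.

The construction locates the gap in [9]. By (10), inequality [9, (31)] is equivalent to

$$P_g(x_k,w_k)\le\tau_k(1+\tau_k)\delta_r(\|d_k\|).$$

It is derived there from a convexity inequality with the negative weight $-\tau_k$. At the even steps of our example, the left side is at least $e^2\ge\tau^2\gamma_k^2/4$, while the right side is $o(\gamma_k^2)$.

### 5.2 The kernels for which the original tolerance is valid

Equip $\mathcal X^n$ with the $\ell_2$-sum norm and the kernel $g_n(x^1,\dots,x^n)=\sum_jg(x^j)$. This kernel inherits (W) from $g$.

**Theorem 5.5** *Let $g$ be a kernel with property (W), and fix $\tau\in(0,1)$. The following are equivalent.*

(i) *$P_g$ is quasi-symmetric on every bounded subset of $\mathcal X$.*

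(ii) *For every $n$, and for all data and remaining parameters satisfying Assumption 3.1 and (4), every bounded run of Algorithm 3.2 in $(\mathcal X^n,g_n)$ converges strongly to $\Pi_\Gamma(x_0)$.*

(iii) *Statement (ii) holds for $n=4$, $m=1$ and $N_1=M_1=0$.*

*If (i) fails and $\dim\mathcal X=\infty$, some bounded run of the kind in (iii) has no norm-convergent subsequence.*

*Proof* Quasi-symmetry on bounded sets passes to $g_n$, so (i) implies (ii) by Corollary 4.3(d). Clearly (ii) implies (iii).

Assume that (i) fails. We construct a sequence of dual points first, and then a mapping $T$ that generates it.

**Step 1: normalization.** There are bounded sequences $\{\zeta_n\}$ and $\{e_n\}$ in $\mathcal X^*$, with $e_n\ne0$, such that the numbers

$$\ell_n=D(\zeta_n+e_n,\zeta_n),\qquad S_n=\ell_n+D(\zeta_n,\zeta_n+e_n)$$

satisfy $q_n:=(\ell_n/S_n)^{1/3}\to0$. Since $S_n$ is bounded, $\ell_n\to0$. By Lemma 2.2, $e_n\to0$, and hence $S_n\to0$.

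Pass to a subsequence with $\zeta_n\rightharpoonup\nabla g(\hat x)$ for some $\hat x$. Replacing $g$ by $P_g(\cdot+\hat x,\hat x)$ only translates the primal and dual points in Steps 1–4 of the algorithm. We may therefore assume

$$\zeta_n\rightharpoonup0,\qquad h(0)=0,\qquad\nabla h(0)=0.$$

Put $G=g_4$, $H=G^*$ and $\beta=\tau/12$. Fix $x_0=(0,0,0,v)$ with $v\ne0$. Let $\xi_0=\nabla G(x_0)$, and let $\Gamma$ be the segment $[0,x_0]$.

**Step 2: admissible steps.** All dual iterates $\xi_k$ with $k\ge1$ will have fourth coordinate zero. Given $\xi_{k-1},\xi_k,\xi_{k+1},\tau_k$ and $\alpha_k$, define $\omega_k$ and $\upsilon_k$ by

$$\omega_k=\xi_k+\tau_k(\xi_k-\xi_{k-1}),\qquad\xi_{k+1}=\alpha_k\xi_0+(1-\alpha_k)\big(\beta\omega_k+(1-\beta)\upsilon_k\big). \tag{22}$$

Call step $k$ *admissible* if

$$H(\upsilon_k)-\langle p,\upsilon_k\rangle<H(\omega_k)-\langle p,\omega_k\rangle\qquad\text{for }p\in\{0,x_0\}. \tag{23}$$

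This is an open condition. Since it is affine in $p$, it is equivalent to

$$P_G(p,\nabla H(\upsilon_k))<P_G(p,\nabla H(\omega_k))\qquad\text{for all }p\in\Gamma.$$

Call a move from $\xi$ to $\xi'$, both with fourth coordinate zero, *free* if

$$H\big(\xi+(\xi'-\xi)/(1-\beta)\big)<H(\xi).$$

By continuity, a free move is admissible for all sufficiently small $\alpha_k,\tau_k>0$, whatever the preceding point is.

**Step 3: a move that increases $H$.** Put $E_n=h(\zeta_n+e_n/2)+h(\zeta_n+e_n)$.

- If $\dim\mathcal X<\infty$, let $R_n=\sup_{j\ge n}(E_j+q_j)$, and let all $y_n^*$ be the same unit vector of $\mathcal X^*$.
- If $\dim\mathcal X=\infty$, let $R_n=1+\sup_{j\ge n}(E_j+q_j)$, and let $\{y_n^*\}$ be a normalized basic sequence in $\mathcal X^*$. It is weakly null by reflexivity.

In both cases $R_n$ is nonincreasing and $R_n\ge E_n+q_n$. Choose $c_n>0$ with $h(c_ny_n^*)=R_n-E_n$. In the first case $R_n\to0$ and $c_n\to0$. In the second, $c_n$ is bounded above and away from zero. Define

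$$\Lambda_n(t)=\Big(\zeta_n+\big(1+\tfrac t2\big)e_n,\ \ \zeta_n+\big(\tfrac12-\tfrac t2\big)e_n,\ \ c_ny_n^*,\ \ 0\Big).$$

The function $\chi(u)=D(\zeta_n+ue_n,\zeta_n)$ is nonnegative and strictly convex, with $\chi(0)=0$, $\chi(1)=\ell_n$ and $\chi'(1)=S_n$. The terms linear in $t$ cancel between the first two coordinates, so

$$\Phi(t):=H(\Lambda_n(t))=\text{const}+\chi\big(1+\tfrac t2\big)+\chi\big(\tfrac12-\tfrac t2\big).$$

It follows that $\Phi(-1)=\Phi(0)=R_n$ and

$$R_n-2\ell_n\le\Phi(t)<R_n\quad(-1<t<0),\qquad\Phi(t)\ge R_n+\tfrac t2S_n-\ell_n\quad(0\le t\le1). \tag{24}$$

Put

$$A_n=\Lambda_n(-1),\qquad B_n=\Lambda_n(-2\beta),\qquad W_n=B_n+\tfrac\tau2(B_n-A_n)=\Lambda_n(4\beta-12\beta^2).$$

The move from $A_n$ to $B_n$ is free by (24), because $A_n+(B_n-A_n)/(1-\beta)=\Lambda_n(-\beta/(1-\beta))$. Convexity and (24) give $\Phi'(-2\beta)\le\ell_n/\beta$. Hence

$$P_G(\nabla H(B_n),\nabla H(A_n))=\Phi(-1)-\Phi(-2\beta)+(1-2\beta)\Phi'(-2\beta)\le\ell_n/\beta. \tag{25}$$

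On the other hand, $4\beta-12\beta^2\ge2\beta$, so $H(W_n)\ge R_n+\beta S_n-\ell_n$.

Let $K=\sup_n\langle\nabla H(W_n),W_n\rangle$ and $c=\beta/(4K)$. Set

$$\hat\alpha_n=q_n^2S_n,\qquad C_n=(1-\hat\alpha_n)\big(1-(1-\beta)cS_n\big)W_n.$$

Consider the step with $(\xi_{k-1},\xi_k,\xi_{k+1})=(A_n,B_n,C_n)$, $\tau_k=\tau/2$ and $\alpha_k=\hat\alpha_n$. For this step,

$$\omega_k=W_n,\qquad\upsilon_k=(1-cS_n)W_n-\frac{\hat\alpha_n}{(1-\hat\alpha_n)(1-\beta)}\xi_0.$$

For large $n$ we have $H(W_n)\ge R_n\ge q_n$. By convexity of $H$, the left side of (23) minus its right side is at most

$$-cS_nH(W_n)+O(\hat\alpha_n)\le-cq_nS_n+O(q_n^2S_n)<0.$$

So this step is admissible. Also, for large $n$, $C_n=(1-u)W_n$ with $0\le u\le2cS_n\le1/2$. Therefore

$$H(C_n)\ge H(W_n)-2cKS_n\ge R_n+\tfrac\beta2S_n-\ell_n>R_n.$$

We discard finitely many indices, so that these assertions and $\ell_n/\beta<\hat\alpha_n<1$ hold for all $n$.

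**Step 4: the return.** Let $n'\in\{n,n+1\}$. The segment from $C_n$ to $A_{n'}$ avoids zero, as its third coordinate shows. Rescale its points by positive factors so that $H$ decreases affinely from $H(C_n)$ to $H(A_{n'})=R_{n'}$.

Since $\langle\nabla H(\xi),\xi\rangle\ge H(\xi)>0$ for $\xi\ne0$, the implicit function theorem shows that the result is a $C^1$ arc from $C_n$ to $A_{n'}$. The derivative of $H$ along it is a negative constant. By uniform continuity of $\nabla H$, every sufficiently fine subdivision of the arc consists of free moves.

The points of these arcs tend weakly to zero as $n\to\infty$. In finite dimensions, this follows from $H(C_n)\to0$. In infinite dimensions, the points of the segments tend weakly to zero. Their norms are bounded away from zero because $\{y_n^*\}$ is basic, so the rescaling factors are bounded by coercivity of $H$.

**Step 5: the sequence and the mapping.** Start at $\xi_1=A_1$. For each $n$, traverse the route $A_n,B_n,C_n$ exactly $\lceil1/\hat\alpha_n\rceil$ times. After each traversal return to $A_n$ by Step 4, except after the last one, when we go to $A_{n+1}$.

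This defines a bounded sequence with $\xi_k\ne\xi_{k-1}$ and $\xi_k\rightharpoonup0$. Put $x_k=\nabla H(\xi_k)$ and $w_k=\nabla H(\omega_k)$, and choose the parameters as follows.

- At a step from $B_n$ to $C_n$, take $\alpha_k=\hat\alpha_n$, and take $\tau_k\in(0,\tau)$ so close to $\tau/2$ that the step remains admissible.
- Every other move is free. There take $\alpha_k<1/k$ and then $\tau_k\in(0,\tau)$ so small that the step is admissible and $\tau_kP_G(x_k,x_{k-1})<\alpha_k/k$.

Each $\tau_k$ can vary in an open interval, so we can arrange that the points $w_k$ are pairwise distinct.

Condition (B1) holds by construction. Put $\epsilon_k=\tau_kP_G(x_k,x_{k-1})\in(0,1)$. Then (4) holds, by (25) and $\ell_n=q_n\hat\alpha_n$. Choose $r$ so large that the ball of radius $r$ contains all dual iterates in the original coordinates. Lemma 2.2(iii) then gives $\tau_k=\bar\tau_k$.

We have $x_k\rightharpoonup0$ and $w_k\rightharpoonup0$. Indeed, both sequences are bounded, and by (W) each of their weak cluster points $z$ satisfies $\nabla G(z)=0$.

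Define $Tw_k=\nabla H(\upsilon_k)$, and $Tz=\Pi_\Gamma(z)$ at all other points. Admissibility shows that $w_k\notin\Gamma$ and $Tw_k\ne w_k$. Hence $F(T)=\Gamma$, and Definition 2.3(i) holds.

Suppose that $z_j\rightharpoonup z$ and $z_j-Tz_j\to0$. If infinitely many $z_j$ lie outside $\{w_k\}$, their distances to $\Gamma$ tend to zero, so $z\in\Gamma$. Otherwise $z_j=w_{k_j}$ for large $j$. Then $k_j\to\infty$ because $Tw_k\neq w_k$, and so $z=0\in\Gamma$. Thus $T$ is relatively nonexpansive. It need not be continuous, and (A4) does not require this.

By (22), $\{x_k\}$ is a bounded run of Algorithm 3.2 with $T_1=T$, $N_1=M_1=0$ and $\beta_{k,0}=\beta$. Its weak limit is $0$, whereas $\Pi_\Gamma(x_0)=x_0\ne0$. So (iii) fails. In infinite dimensions, $P_G(0,x_k)=H(\xi_k)\ge1$ for all $k\ge1$, so no subsequence converges in norm. $\square$

## 6 Application and examples

We first show that the tolerance (4) is valid for the standard kernel of $L_p$, without assuming (W).

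**Theorem 6.1** *Let $\mathcal X=L_p$ or $\ell_p$ with $1<p\le2$, and let $g=\frac12\|\cdot\|^2$. Under (A2)–(A5), (B1), (B2) and (4), every run of Algorithm 3.2 converges strongly to $\Pi_\Gamma(x_0)$.*

*Proof* The function $g$ is strongly convex [2]. Its gradient is the duality mapping $J$, which is uniformly continuous on bounded sets.

Kindermann [7, Theorem 1] proved that the Bregman distance of $\|\cdot\|^p$ is quasi-symmetric on $\mathcal X$, with some constant $K\ge1$. For unit vectors $x,y$, this says that $1-\langle x,Jy\rangle\le K(1-\langle y,Jx\rangle)$. For $a,b\ge0$,

$$P_g(ax,by)=\tfrac12(a-b)^2+ab\,(1-\langle x,Jy\rangle).$$

Hence $P_g$ is quasi-symmetric on $\mathcal X$, and Corollary 4.3(c) applies. $\square$

**Example 6.2** Let $q>2$. Take $\theta(t)=t^{q-1}/(q-1)$ on $[0,1]$, continued with slope $1$. By Lemma 5.1, $\delta_r(t)$ is comparable to $t^q$ near zero.

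For this kernel, Corollary 4.3(b) gives convergence on every problem when $\epsilon_k=o(\alpha_k^{q/2})$. If $\alpha_k/4\le\alpha_{k+1}\le\alpha_k$ and $\liminf_k\epsilon_k/\alpha_k^{q/2}>0$, Corollary 5.3(a) gives a counterexample.

In particular, let $\alpha_k=(k+1)^{-a}$ and $\epsilon_k=(k+1)^{-b}$, with $0<a\le1$ and $b>0$. Then convergence to $\Pi_\Gamma(x_0)$ is guaranteed if and only if

$$b>aq/2.$$

The sequences $\alpha_k=1/(5k+1)$ and $\epsilon_k=1/(2k+1)^3$ used in [9, Sect. 6] fail for the kernel with $q=6$.

**Example 6.3** We show that (4) cannot be relaxed to $\epsilon_k=c\alpha_k$ for any $c\in(0,1)$, even when $P_g$ is symmetric. Let $\mathcal X=\mathbb R^2$, $g=\frac12\|\cdot\|^2$, $m=1$ and $N_1=M_1=0$. Take $\tau_k\equiv\tau=1/2$ and $\alpha_k=1/(k+100)$ for $k\ge0$. With $\pi$ the projection onto $[0,1]$, put

$$T_1(s,v)=\big(\pi(\pi(s)-v^2/20),\ -9v/10\big).$$

This mapping is continuous, and its fixed point set is $\Gamma=[0,1]\times\{0\}$. For $p\in\Gamma$ and $x=(s,v)$,

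$$\|T_1x-p\|^2\le\|x-p\|^2+\Big(\frac1{10}+\frac{81}{100}-1\Big)v^2\le\|x-p\|^2.$$

So $T_1$ is relatively nonexpansive.

Let $\gamma_0=0$ and $\gamma_k=\gamma\sqrt{\alpha_k}$ for $k\ge1$, where $\gamma>0$. Start from $x_0=(s_0,0)$ and $x_1=(0,-\gamma_1)$, where $0<s_0\le1$. Define $\beta_{k,0}$ by

$$\frac9{10}-\frac{19}{10}\beta_{k,0}=\frac{2\gamma_{k+1}}{(1-\alpha_k)(3\gamma_k+\gamma_{k-1})}.$$

The right side lies in $[0.49,0.68]$, so $\beta_{k,0}\in[1/10,1/4]$. With this choice, $x_k=(s_k,(-1)^k\gamma_k)$.

Put $\hat s_k=(3s_k-s_{k-1})/2$. As long as $\hat s_k\le\gamma_k^2/20$, the first coordinate of $T_1w_k$ vanishes, and

$$s_{k+1}=\alpha_ks_0+(1-\alpha_k)\beta_{k,0}\hat s_k.$$

If $s_0\le\gamma^2/5000$, induction gives $|s_k|\le100s_0\alpha_k$ and $|\hat s_k|\le200s_0\alpha_{k-1}\le\gamma_k^2/20$. Hence $x_k\to0\ne x_0=\Pi_\Gamma(x_0)$.

For small $\gamma$, we have $\delta_r(\|d_k\|)=P_g(x_k,x_{k-1})\le c\alpha_k$ for all $k$. So this is a run of Algorithm 3.2 with $\tau_k=\bar\tau_k$.

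## 7 Conclusion

For the safeguard (3), the tolerance $\epsilon_k\le\delta_r(o(\sqrt{\alpha_k}))$ is sufficient for every kernel. For the kernels $g_\theta$ and regularly decreasing $\alpha_k$, the term $o(\sqrt{\alpha_k})$ cannot be replaced by any fixed multiple of $\sqrt{\alpha_k}$. Among kernels with property (W), the tolerance $o(\alpha_k)$ is valid for bounded runs in all finite powers exactly when the Bregman distance is quasi-symmetric on bounded sets. We do not claim that quasi-symmetry is necessary for convergence in $\mathcal X$ alone. When neither the gauge nor the symmetry of the kernel is known, the rule $\tau_k\le\tau$ with $\tau_k\|d_k\|=o(\sqrt{\alpha_k})$ can always be used.
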